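# From sparse to dense causation: the exact identified set for multiple exposures under unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several exposures share an unmeasured confounder, their effects on an outcome are commonly identified by assuming that some effects vanish. For $p$ exposures and $q$ confounders, Tang, Kong and Wang showed that, under a plurality rule, instruments built from the exposures recover the effects exactly when fewer than $p-q$ are nonzero. We determine what the whole observed distribution identifies in their model. We assume independent structural errors, and exposure noise that is the sum of a Gaussian vector and a vector with independent coordinates. We obtain the identified set exactly, with no sparsity, plurality or smoothness condition. It is a single point unless, along some direction, the confounder is conditionally Gaussian and acts affinely on the outcome. Sparsity is therefore not necessary, even for Gaussian exposures. Where it is needed, the dimension of a linear Gaussian part of the model replaces $q$ in the threshold. The characterization extends to unknown nonlinear treatment models. For Gaussian exposures and polynomial confounding, two least squares fits estimate dense effects at the root-$n$ rate.

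## 1 Introduction

Studies with many exposures offer a way around unmeasured confounding that a single exposure does not. The dependence among the exposures reveals much about their common causes. If enough exposures also have no effect, the spurious part of each association can be removed (Miao et al., 2023). Null effects are plausible in some applications and doubtful in others, such as studies of mixtures of pollutants. It is therefore useful to know when this assumption is needed.

We study the question in the model of Tang, Kong and Wang (2023), hereafter TKW. Exposures $X\in\mathbb R^p$, an outcome $Y$ and a latent confounder $U\in\mathbb R^q$ satisfy

$$X=\Lambda U+\epsilon_x, \tag{1}$$

$$Y=X^\top\beta+g(U)+\epsilon_y, \tag{2}$$

where $g$ is an unknown measurable function. Write $\dot\beta$ for the true effect and $\Sigma=\mathrm{Cov}(X)$. The synthetic instruments of TKW are the variables $b^\top X$ with $\Lambda^\top b=0$. Their moment equations determine the $q$-dimensional affine space $\dot\beta+\mathrm{col}(\Sigma^{-1}\Lambda)$.

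Theorem 1 of TKW assumes that every $q\times q$ submatrix of $\Sigma^{-1}\Lambda$ is invertible (their A1), that $\Lambda$ is identified up to rotation (their A2), and that a plurality rule holds. It states that $\dot\beta$ is identifiable if and only if $\|\dot\beta\|_0<p-q$. The proof uses only covariances.

We make three contributions. First, we find every value of $\beta$ that is compatible with the law of $(X,Y)$ (Theorems 1 and 2). This gives a necessary and sufficient condition for identification that involves neither sparsity nor plurality. For example, all $p$ effects are identified when $g$ is strictly convex, or is the cubic confounding function in the simulations of TKW. The threshold $p-q$ is thus a limit of the instrument equations, and the model itself can identify more. In the remaining cases, $q$ is replaced by a dimension $r\le q$ (Theorem 3).

Second, the same characterization holds when (1) is replaced by $X=m(U)+\epsilon_x$, with $m$, the dimension of $U$ and the noise law all unknown (Theorem 4). TKW left nonlinear treatment models as an open problem.

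Third, we give a closed-form root-$n$ estimator for Gaussian exposures and polynomial $g$ (Theorem 5).

These results use mutual independence of $U$, $\epsilon_x$ and $\epsilon_y$, which TKW impose in their estimation theory. They also use a condition on the dependence within $\epsilon_x$. That condition is automatic for Gaussian exposures, and Section S.1 shows that it cannot simply be dropped.

### 1.1 Related works

Wang and Blei (2019) drew attention to shared confounding of multiple causes, and D'Amour (2019) showed that effects can be unidentified even when the treatment model is known. Miao et al. (2023) obtained identification when $\|\dot\beta\|_0\le(p-q)/2$, and Pfister and Peters (2022) studied sparse effects with few instruments. For the linear Gaussian model, Zheng et al. (2021) showed that the compatible effects form an ellipsoid. We recover their ellipsoid as a special case. Ćevid et al. (2020) and Wang and Shah (2025) let $p$ diverge and retain sparsity, whereas our $p$ is fixed.

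Identification from departures from normality goes back at least to Reiersøl (1950). It underlies linear non-Gaussian causal models (Hoyer et al., 2008; Tramontano et al., 2025) and multivariate errors-in-variables regression (Ben-Moshe, 2021). Our treatment of non-Gaussian exposure noise is of this classical kind; see also Kagan et al. (1973). Kong et al. (2022) use a non-probit link for a binary outcome, and Saha et al. (2026) use a categorical confounder. None of these results covers Gaussian exposures with an unrestricted $g$.

The closest result in spirit is that of Schennach and Hu (2013), who identify a smooth regression function with a mismeasured regressor and no side information. Their measurement error is excluded from the outcome equation. Here $\epsilon_x$ enters the outcome, and its coefficient is the target. For nonlinear treatment models we adapt the argument of Gassiat et al. (2022), which compares the complex zeros of characteristic functions. Their theorem needs a signal with tails lighter than Gaussian, so we add a step that admits Gaussian tails.

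To our knowledge, the identified set for (1)–(2) with unrestricted $g$ has not been determined before. The main new tool is Lemma S.3, a characterization of Gaussian laws and affine functions that assumes no density and no smoothness.

### 1.2 Outline of this paper

Section 2 gives the assumptions and an example. Section 3 contains the identification results, Section 4 treats estimation, and Section 5 discusses limitations. Proofs are in the supplementary material at the end.

## 2 Framework, notation, and identifiability

### 2.1 The model

A *representation* of a law of $(X,Y)$ consists of $\beta$, $\Lambda$, a Borel function $g$ and mutually independent $U,\epsilon_x,\epsilon_y$ that produce this law through (1)–(2). In every representation, $U$, $\epsilon_x=(\epsilon_1,\dots,\epsilon_p)^\top$, $g(U)$ and $\epsilon_y$ have mean zero and finite variance. We take $\mathrm{Cov}(U)=I_q$ and assume that $D=\mathrm{Cov}(\epsilon_x)$ is positive definite. The model imposes two further conditions.

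**L1 (Loadings).** For every $a\ne0$, the vector $\Lambda a$ has at least three nonzero entries. All representations of the observed law share the matrix $\Lambda\Lambda^\top$.

**L2 (Noise).** We have $\epsilon_x=\zeta+\xi$, where $\zeta,\xi_1,\dots,\xi_p$ are independent, $\zeta$ is a possibly degenerate Gaussian vector, and no $\xi_j$ has a characteristic function that vanishes on an interval.

The second part of L1 is A2 of TKW. To secure it, the model may restrict (1) in any further way. For instance, L1 holds when $D$ is required to be diagonal, A1 holds and $p\ge2q+1$ (Anderson and Rubin, 1956; TKW, Proposition 1). Condition L2 allows Gaussian noise with any covariance, as well as independent uniform, Laplace, Student or binary noise.

As in non-Gaussian factor analysis (Mooijaart, 1985), the full law can identify more factors than the covariance matrix does. The next result allows any $q\le p-2$.

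**Proposition 1.** *Suppose the model requires independent noise coordinates and the first part of L1. If no nonzero linear combination of the true $U$ is Gaussian, then the second part of L1 holds.*

The *identified set* $\mathcal I$ consists of all $\beta$ that occur in a representation of the observed law within the model. Competing representations may have any $\beta$, any $g$ and any law of $\epsilon_y$. We call $\dot\beta$ *identified* if $\mathcal I=\{\dot\beta\}$.

We write $M=\Lambda U$ and $J=\{j:\epsilon_j\text{ is not Gaussian}\}$. With $\phi_y$ the characteristic function of $\epsilon_y$, we define $\sigma_0^2$ by

$$\{s\in\mathbb R:\ \phi_y(t)e^{st^2/2}\text{ is a characteristic function}\}=(-\infty,\sigma_0^2]. \tag{3}$$

The set on the left contains $0$, is closed downward, is bounded above by $\mathrm{Var}(\epsilon_y)$, and is closed by Lévy's continuity theorem. Thus $\sigma_0^2$ is well defined. It is the variance of the largest Gaussian component of $\epsilon_y$.

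### 2.2 Identifiability in a simple case

Let $p=3$ and $q=1$, let $U$ and $\epsilon_x$ be Gaussian, and let $g(u)=\gamma u+\lambda(u^2-1)$. Given $X$, the confounder is normal with mean $V=\Lambda^\top\Sigma^{-1}X$ and variance $\Omega=1-\Lambda^\top\Sigma^{-1}\Lambda$. Hence

$$\begin{aligned}
\mathbb E(Y\mid X)&=X^\top(\dot\beta+\gamma\Sigma^{-1}\Lambda)+\lambda(V^2+\Omega-1),\\
\mathrm{Var}(Y\mid X)&=\Omega(\gamma+2\lambda V)^2+2\lambda^2\Omega^2+\mathrm{Var}(\epsilon_y).
\end{aligned}$$

The mean reveals $\lambda$ but cannot separate $\dot\beta$ from $\gamma$. In the variance, the coefficient of $V$ is $4\Omega\lambda\gamma$. If $\lambda\ne0$, this determines $\gamma$ and therefore all three effects.

This calculation excludes only competitors with quadratic $g$. The general problem is to exclude, or else to find, competitors whose confounding function is merely measurable.

## 3 Identifying causal effects via balanced shifts

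### 3.1 The identified set

For $v\in\mathbb R^p\setminus\{0\}$, write $M=Z+Rv$ with $R=v^\top M/\|v\|_2^2$. Then $Z$ indexes the lines parallel to $v$, and $R$ is the position on such a line.

**Definition 1 (Balanced shift).** The vector $v$ is a *balanced shift* if there are Borel functions $\mu$, $\tau>0$, $g_0$, $g_1$ and a constant $k(v)$ such that, almost surely,

$$R\mid Z\sim N\{\mu(Z),\tau^2(Z)\},\qquad g(U)=g_0(Z)+g_1(Z)\{R-\mu(Z)\}, \tag{4}$$

$$2g_1(Z)-\tau^{-2}(Z)=k(v). \tag{5}$$

Condition (4) says that the confounding is linear and Gaussian on each line. The slope and the precision may vary between lines, but only together, as prescribed by (5).

**Theorem 1 (Exact identified set).** *Suppose that (1), (2), L1 and L2 hold, and let $\delta\neq0$. Then $\dot\beta+\delta\in\mathcal I$ if and only if the following three conditions hold:*

1. *$\delta_j=0$ for every $j\in J$;*
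2. *$D\delta$ is a balanced shift;*
3. *$\delta^\top D\delta-k(D\delta)\le\sigma_0^2$.*

*In particular, $\dot\beta$ is identified if and only if no $\delta\ne0$ satisfies these conditions.*

None of the conditions involves $\dot\beta$.

**Corollary 1.** *Under the assumptions of Theorem 1, each of the following identifies $\dot\beta$, whatever the value of $\|\dot\beta\|_0$:*

- *(a) $g$ is strictly convex, or equals $\sum_{l=1}^q\gamma_lu_l^3$ plus a constant with every $\gamma_l\neq0$;*
- *(b) $U$ is bounded or discrete;*
- *(c) A1 holds and $|J|\ge q$.*

*If $q=1$ and A1 holds, then $\dot\beta$ fails to be identified exactly when $U$ and $\epsilon_x$ are Gaussian, $g(U)=\gamma U$ almost surely, and $(\gamma,\sigma_0)\ne(0,0)$.*

**Remark 1.** Take Gaussian $U$ and $\epsilon_x$, with $\Lambda=(1,1,1)^\top$, $D=I_3$, $g(u)=u^2-1$ and $\dot\beta=(1,2,3)^\top$. In the model with diagonal $D$, the conditions A1, A2 and the plurality rule hold, while $\|\dot\beta\|_0=p$. By Cramér's decomposition theorem, every representation has Gaussian $\epsilon_x$, so L2 excludes no competitor. Corollary 1 shows that $\dot\beta$ is identified. The necessity statement in Theorem 1 of TKW therefore does not hold under independent errors. What their proof establishes, correctly, is that the instrument equations have no solution with fewer than $p-q$ nonzero entries.

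### 3.2 The shape of the identified set

Put $\mathcal E=\mathcal I-\dot\beta$, $\mathcal N=\mathrm{span}(\mathcal E)$ and $r=\dim\mathcal N$. A balanced shift lies in $\mathrm{col}(\Lambda)$, and $\Sigma D^{-1}\Lambda=\Lambda(I_q+\Lambda^\top D^{-1}\Lambda)$. Hence

$$\mathcal N\subseteq\mathrm{col}(D^{-1}\Lambda)=\mathrm{col}(\Sigma^{-1}\Lambda),\qquad r\le q. \tag{6}$$

Laws that are Gaussian along several separate directions need not be jointly Gaussian. Condition (5) rules out this possibility.

**Theorem 2 (Linear Gaussian part).** *Under the assumptions of Theorem 1, suppose $r\ge1$. Let the columns of $N\in\mathbb R^{p\times r}$ be a basis of $\mathcal N$, and write $M=Z^*+DNT$ with $Z^*$ orthogonal to $\mathrm{col}(DN)$. Given $Z^*$, the vector $T$ is Gaussian with a positive definite precision matrix $A(Z^*)$, and $g(U)$ is affine in $T$ with a gradient $\gamma(Z^*)$. Moreover, $Na\in\mathcal E$ if and only if*

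$$2\gamma(Z^*)^\top a-a^\top A(Z^*)a$$

*is almost surely a constant that is at least $a^\top N^\top DNa-\sigma_0^2$. Thus $\mathcal E$ is the intersection of a solid ellipsoid in $\mathcal N$ with finitely many quadrics through the origin.*

For a Gaussian confounder, only the ellipsoid remains.

**Corollary 2.** *Under the assumptions of Theorem 1, let $U$ be Gaussian and $\gamma=\mathbb E\{Ug(U)\}$. Let $W$ be the subspace of directions in which $g(u)-\gamma^\top u$ is invariant under translations, up to null sets. Then*

$$\mathcal E=\bigl\{D^{-1}\Lambda a:\ a\in W,\ \ (D^{-1}\Lambda a)_J=0,\ \ a^\top(I_q+\Lambda^\top D^{-1}\Lambda)a-2\gamma^\top a\le\sigma_0^2\bigr\}.$$

With linear $g$ and Gaussian errors, this is the region of Zheng et al. (2021). In general, the identified set need not be connected.

**Example 1.** Let $q=2$, let $U_2$ be uniform on $\{-1,1\}$, and let $U_1\mid U_2\sim N(0,1-U_2/2)$. Take $g(U)=U_1(2+U_2)/3$ and Gaussian $\epsilon_x$. Since $U_2$ is discrete, a balanced shift has the form $\alpha\Lambda_{\cdot1}$. On the two groups, the left side of (5) equals $2(\alpha-\alpha^2)$ and $2(\alpha-\alpha^2)/3$. Hence $\alpha=1$ and $k=0$. If $\sigma_0^2\ge\Lambda_{\cdot1}^\top D^{-1}\Lambda_{\cdot1}$, then

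$$\mathcal I=\{\dot\beta,\ \dot\beta+D^{-1}\Lambda_{\cdot1}\}.$$

Otherwise $\dot\beta$ is identified. A similar twofold ambiguity arises in identification through heteroskedasticity (Rigobon, 2003).

### 3.3 The sparsity that is still needed

If $r=0$, no sparsity is needed. Otherwise it can select a point of $\mathcal I$. Call $\dot\beta$ *sparsely identified* if it is the only element of $\mathcal I$ with at most $\|\dot\beta\|_0$ nonzero entries. For a support $\mathcal A\subseteq\{1,\dots,p\}$, consider the following condition.

**S (Null exposures).** Every nonzero $\delta\in\mathcal N$ has at least two nonzero entries outside $\mathcal A$.

**Theorem 3 (Sparsity threshold).** *Under the assumptions of Theorem 1, hold fixed all components of the model except $\dot\beta$.*

1. *If S holds, then Lebesgue almost every $\dot\beta$ with support $\mathcal A$ is sparsely identified.*
2. *Suppose that $D$ is diagonal and that $\mathcal E$ contains a neighborhood of the origin in $\mathcal N$. If S fails, then no sufficiently small $\dot\beta$ with support $\mathcal A$ is sparsely identified.*

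The neighborhood condition holds when $U$ is Gaussian and $\sigma_0>0$. If $r\geq1$ and all $r\times r$ submatrices of $N$ are invertible, then S is equivalent to

$$\|\dot\beta\|_0<p-r.$$

The threshold of TKW corresponds to $r=q$. By Theorem 2, that case forces $U$ to be Gaussian and $g$ to be linear. Under A1 it also forces $\epsilon_x$ to be Gaussian. By (6), $\mathcal I$ lies in the solution set of the instrument equations, so every effect identified by their criterion remains identified here.

### 3.4 Extension to nonlinear treatment models

We now replace (1) by

$$X=m(U)+\epsilon_x, \tag{7}$$

where $m$ is an unknown Borel map and $U$ has unknown dimension. Put $M=m(U)$. The moment conditions on $U$ are replaced by the requirement that $M$ be centered with finite variance. In place of L1 and L2, the model imposes the following conditions.

**N1 (Redundancy).** We have $p\ge3$, and $U$ is almost surely a Borel function of any $\lfloor(p-1)/2\rfloor$ coordinates of $M$.

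**N2 (Noise and tails).** The coordinates of $\epsilon_x$ are independent, and each $X_j$ is sub-Gaussian.

For linear $m$ and diagonal $D$, N1 follows from A1 and $p\ge2q+1$. For scalar $U$, it holds whenever each $m_j$ is strictly monotone.

**Theorem 4 (Nonlinear treatment models).** *Under (2), (7), N1 and N2, the conclusions of Theorems 1, 2 and 3 hold with $M=m(U)$. In particular, suppose that $U$ is scalar, each $m_j$ is strictly monotone, and $M$ is not concentrated on a straight line. Then $\dot\beta$ is identified for every $g$.*

The obstacle noted by TKW was to find a function of $X$ that is independent of $U$. Theorem 4 does not need such a function.

## 4 Estimation via mean and variance regression

### 4.1 Estimation

We return to (1), with Gaussian $U$ and $\epsilon_x$, and let $g$ be a polynomial of degree at most $d$, where $d\ge2$. Put $V=\Lambda^\top\Sigma^{-1}X$ and $\Omega=I_q-\Lambda^\top\Sigma^{-1}\Lambda$. Then $U=V+\eta$, where $\eta\sim N(0,\Omega)$ is independent of $X$.

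On polynomials, the map $(\mathcal HP)(u)=\mathbb EP(u+\eta)$ equals $\exp(\frac12\sum_{j,l}\Omega_{jl}\partial_j\partial_l)$ and is invertible. Write

$$(\mathcal Hg)(u)=c+a^\top u+Q(u),\qquad K=\mathcal H\{(\mathcal H^{-1}Q)^2\}-Q^2,$$

where $Q$ contains the monomials of degrees $2,\dots,d$. We show in Section S.4 that, for a constant $c'$,

$$\begin{aligned}
\mathbb E(Y\mid X)&=c+X^\top(\dot\beta+\Sigma^{-1}\Lambda a)+Q(V),\\
\mathrm{Var}(Y\mid X)&=c'+2a^\top\Omega\nabla Q(V)+K(V).
\end{aligned} \tag{8}$$

The first equation determines $Q$. The second is then linear in the missing vector $a$.

**Algorithm 1.** The inputs are $n$ independent observations, their sample covariance $\widehat\Sigma$, an estimate $\widehat\Lambda$, and $d$.

1. Compute $\widehat V_i=\widehat\Lambda^\top\widehat\Sigma^{-1}X_i$ and $\widehat\Omega=I_q-\widehat\Lambda^\top\widehat\Sigma^{-1}\widehat\Lambda$.
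2. Regress $Y_i$ on an intercept, $X_i$, and the monomials in $\widehat V_i$ of degrees $2,\dots,d$. Record the coefficient $\widehat\theta$ of $X_i$, the fitted polynomial $\widehat Q$, and the residuals $\widehat e_i$.
3. Compute $\widehat K$ from $\widehat Q$ and $\widehat\Omega$. Regress $\widehat e_i^{\,2}-\widehat K(\widehat V_i)$ on an intercept and $2\widehat\Omega\nabla\widehat Q(\widehat V_i)$. Call the slope $\widehat a$.
4. Return $\widehat\beta=\widehat\theta-\widehat\Sigma^{-1}\widehat\Lambda\widehat a$.

### 4.2 Theoretical properties

**Theorem 5.** *In the setting of Section 4.1, assume L1 and $\mathbb E\epsilon_y^4<\infty$, with the model fixed as $n\to\infty$. Suppose that $\min_O\|\widehat\Lambda-\Lambda O\|_2=O_p(n^{-1/2})$, where $O$ ranges over orthogonal matrices. If $b^\top\nabla g$ is nonconstant for every $b\ne0$, then*

$$\|\widehat\beta-\dot\beta\|_1=O_p(n^{-1/2})\quad\text{for every }\dot\beta\in\mathbb R^p.$$

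The assumption on $\widehat\Lambda$ is B3 of TKW, and the rate is the one they obtain for sparse effects. When $\sigma_0>0$, Corollary 2 shows that the condition on $g$ is also necessary for identification.

## 5 Discussion

In the models studied here, the observed law leaves the effects undetermined only along a conditionally linear Gaussian part of the confounding. Null exposures are needed only to resolve that part.

The extra information comes from the independence of the errors and the additive form of (2). An estimator based on covariances remains preferable when independence is doubtful and sparsity is credible. Algorithm 1 also becomes ill conditioned as $g$ approaches linearity in some direction, and we have not studied its finite-sample behavior.

We have not determined the rate of estimation for nonparametric $g$ or $m$. We have also not characterized the identified set under arbitrary dependence within $\epsilon_x$.

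---

# Supplementary material

## Notation

"Model L" refers to L1–L2 and "model N" to N1–N2. We treat them together. In both, $U$ is a function of $M$, so we write $g(M)$ for $g(U)$. In both, each $M_j$ is also a function of the other coordinates $M_{-j}$. Tildes mark a second representation.

The characteristic functions of $M$, $\epsilon_x$ and $\epsilon_j$ are $\Psi$, $\phi$ and $\phi_j$. They are twice continuously differentiable. We put $\Psi_g(x,t)=\mathbb Ee^{ix^\top M+itg(M)}$. In both models,

$$\phi(x)=\exp\Bigl(-\sum_{j<l}D_{jl}x_jx_l\Bigr)\prod_j\phi_j(x_j). \tag{S1}$$

In the linear model, let $H=\ker\Lambda^\top$. For $j\ne l$, the map $x\mapsto(x_j,x_l)$ sends $H$ onto $\mathbb R^2$. Otherwise $H^\perp=\mathrm{col}(\Lambda)$ would contain a nonzero vector supported on $\{j,l\}$.

We use four classical facts. For the first two, see Garnett (2007) and Koosis (1998).

- **Fatou.** The Poisson integral of a finite complex measure on $\mathbb R$ converges weakly to the measure. At almost every point it converges nontangentially to the density of the absolutely continuous part.
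- **Luzin–Privalov.** A holomorphic function on a disc, or by conformal mapping on a strip, vanishes identically if it has nontangential limit zero on a boundary set of positive measure.
- **Hadamard.** Two nonzero entire functions of order at most two with the same zeros and multiplicities have ratio $e^P$, where $P$ is a polynomial of degree at most two.
- **Moment determinacy.** A characteristic function that agrees with a Gaussian one near the origin agrees with it everywhere.

## S.1 Discussion on assumptions

Theorem 1 fails if the noise coordinates are only uncorrelated. Let $q=1$, $p\geq3$, $\Lambda=p^{-1/2}(1,\dots,1)^\top$ and $g(U)=U$. Put $\epsilon_x=\Lambda U'+\zeta$, where $U'$ is an independent copy of $U$ and $\zeta\sim N(0,I_p-\Lambda\Lambda^\top)$ is independent of both. Then $D=I_p$ and $\Lambda^\top X=U+U'$, so

$$X=\Lambda U'+(\Lambda U+\zeta),\qquad Y=X^\top(\dot\beta+\Lambda)-U'+\epsilon_y.$$

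Thus $\dot\beta+\Lambda$ is compatible with the observed law, whatever the law of $U$.

## S.2 Lemmas

**Lemma S.1.** *In either model, the law of $X$ determines the laws of $M$ and $\epsilon_x$, and $\phi$ is nonzero on a dense subset of $\mathbb R^p$.*

For the linear model with independent noise and nonvanishing characteristic functions, a version of this lemma is Proposition 1(ii) of Miao et al. (2023).

**Lemma S.2.** *In either model, if $\dot\beta+\delta\in\mathcal I$, then $\delta_J=0$.*

**Lemma S.3 (Rigidity).** *Let $\nu$ be a probability measure on $\mathbb R$, let $g,h$ be real Borel functions, and let $t_0>0$. Suppose that for each $t\in(0,t_0]$ there is $c_t\in\mathbb C$ with*

$$\int e^{iwu+itg(u)}\,\nu(du)=c_te^{-tw}\int e^{iwu+ith(u)}\,\nu(du)\quad\text{for all }w\in\mathbb R. \tag{S2}$$

*Then $\nu$ is a nondegenerate normal law, and $g$ and $h$ agree almost everywhere with affine functions.*

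## S.3 Proofs of Proposition 1 and the lemmas

### Proof of Proposition 1

Take two representations. Since the noise coordinates are independent in both, near the origin we have

$$\nabla^2\log\Psi(x)-\nabla^2\log\widetilde\Psi(x)=C(x)=\mathrm{diag}\{c_j(x_j)\}.$$

The first Hessian annihilates $H$ and the second annihilates $\widetilde H$. Hence $\sum_jc_j(x_j)b_j\tilde b_j=0$ for all $b\in H$ and $\tilde b\in\widetilde H$. Choose $b_j\tilde b_j\ne0$ and vary $x_j$ alone. This shows that each $c_j$ is constant.

For $\tilde b\in\widetilde H$, the function $s\mapsto\log\Psi(s\tilde b)$ therefore has constant second derivative $\tilde b^\top C\tilde b$ near zero. So $\tilde b^\top\Lambda U$ is Gaussian or zero, and the hypothesis gives $\tilde b\in H$. Both Hessians now annihilate $\widetilde H$, so $C\tilde b=0$ on $\widetilde H$. Taking $\tilde b_j\neq0$ gives $c_j=0$. At $x=0$, the identity $C=0$ reads $\Lambda\Lambda^\top=\widetilde\Lambda\widetilde\Lambda^\top$. ∎

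### Proof of Lemma S.1

Two representations share the off-diagonal entries of $D$. By (S1),

$$\Psi(x)\prod_j\phi_j(x_j)=\widetilde\Psi(x)\prod_j\tilde\phi_j(x_j). \tag{S3}$$

*Model L.* The sets $O_j=\{s:\phi_j(s)\tilde\phi_j(s)\ne0\}$ are open and dense. In particular, $\phi$ is nonzero on a dense set. On $H$ we have $\Psi=\widetilde\Psi=1$ and $\nabla\Psi=\nabla\widetilde\Psi=0$.

Fix $j$ and $a\in\mathbb R$. For $l\ne j$, the coordinate $x_l$ is a nonconstant affine function on $\{x\in H:x_j=a\}$. This affine space therefore contains a point $x^0$ with $x_l^0\in O_l$ for all $l\ne j$. Choose $b\in H$ with $b_j=1$. For small $s$, (S3) at $x^0+sb$ gives

$$\tilde\phi_j(a+s)=\phi_j(a+s)\prod_{l\ne j}\frac{\phi_l(x^0_l+sb_l)}{\tilde\phi_l(x^0_l+sb_l)}.$$

The product is continuously differentiable and nonzero. These local factors agree on overlaps because $O_j$ is dense. Hence $\tilde\phi_j=\rho_j\phi_j$ on $\mathbb R$, where $\rho_j$ is continuously differentiable and has no zeros.

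By continuity, (S3) gives $\Psi(x)=\widetilde\Psi(x)\prod_l\rho_l(x_l)$ everywhere. Differentiating in $x_j$ at $x=sb$ yields $\rho_j'(s)=0$ for all $s$. Thus $\rho_j\equiv1$ for every $j$, and $\Psi=\widetilde\Psi$.

*Model N.* In each representation, $\mathbb Ee^{sX_j}=\mathbb Ee^{sM_j}\,\mathbb Ee^{s\epsilon_j}$, and both factors are at least one. So $M_j$ and $\epsilon_j$ are sub-Gaussian. All functions in (S3) are then entire, and $\phi_j,\tilde\phi_j$ have order at most two. In particular, $\phi$ is nonzero on a dense subset of $\mathbb R^p$.

Write $M_j=\chi_j(M_{-j})$. For $a\in\mathbb C$, the function $x_{-j}\mapsto\Psi(a,x_{-j})$ is the Fourier transform of the law of $M_{-j}$ weighted by $e^{ia\chi_j}$. The weight is integrable and never zero, so

$$\Psi(a,\cdot)\not\equiv0\quad\text{for every }a\in\mathbb C. \tag{S4}$$

The same holds for $\widetilde\Psi$. By analyticity, we can choose $x_{-j}$ at which $\Psi(a,x_{-j})$, $\widetilde\Psi(a,x_{-j})$ and all $\phi_l(x_l)\tilde\phi_l(x_l)$ with $l\ne j$ are nonzero. Then (S3) shows that $\phi_j$ and $\tilde\phi_j$ vanish to the same order at $a$.

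Hadamard's theorem and a comparison of two derivatives at zero give $\tilde\phi_j(s)=\phi_j(s)e^{c_js^2/2}$, where $c_j=D_{jj}-\widetilde D_{jj}$. Consequently,

$$\widetilde\Psi(x)=\Psi(x)\exp\Bigl(-\sum_jc_jx_j^2/2\Bigr).$$

Suppose $c\ne0$. After exchanging the representations if necessary, $c$ has at least as many positive as negative entries. Then $B=\{l:c_l\ge0\}$ has at least $\lceil p/2\rceil$ elements and contains an index $j$ with $c_j>0$.

The vector $\widetilde M_B$ is distributed as $M_B$ plus independent $N\{0,\mathrm{diag}(c_B)\}$ noise. Hence the conditional law of $\widetilde M_j$ given $\widetilde M_{B\setminus\{j\}}$ has no atoms. But $|B|-1\ge\lfloor(p-1)/2\rfloor$, so N1 makes this conditional law a point mass. Therefore $c=0$. ∎

### Proof of Lemma S.2

By Lemma S.1, both representations may be built on the same $(M,\epsilon_x)$. Put $h(M)=\tilde g(M)+\delta^\top M$. The variable $Y-X^\top\dot\beta$ equals $g(M)+\epsilon_y$ in the first representation and $h(M)+\delta^\top\epsilon_x+\tilde\epsilon_y$ in the second. Equality of the observed laws is therefore equivalent to

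$$\phi(x)\Psi_g(x,t)\phi_y(t)=\phi(x+t\delta)\Psi_h(x,t)\tilde\phi_y(t)\quad\text{for all }x,t. \tag{S5}$$

Differentiating at $t=0$ gives, wherever $\phi(x)\ne0$,

$$\Psi(x)\,\frac{\delta^\top\nabla\phi(x)}{\phi(x)}=i\,\mathbb E\bigl[\{g(M)-h(M)\}e^{ix^\top M}\bigr]. \tag{S6}$$

*Model L.* Both $\Psi$ and the right side of (S6) are invariant under translation by $H$. Hence $b^\top\nabla^2\log\phi(x)\,\delta=0$ for $b\in H$ and $x$ near zero. Take $b_j=1$, and subtract this identity at $x=0$ from the identity at $x=se_j$. By (S1),

$$\delta_j\{(\log\phi_j)''(s)-(\log\phi_j)''(0)\}=0.$$

If $\delta_j\ne0$, then $\phi_j$ is Gaussian near zero, and so $\epsilon_j$ is Gaussian.

*Model N.* The right side of (S6) is entire, by the Cauchy–Schwarz inequality and the tails of $M$. The left side is $\Psi(x)\sum_l\delta_l\phi_l'(x_l)/\phi_l(x_l)$, and the identity extends to complex $x$. Suppose $\delta_j\neq0$ and $\phi_j(a)=0$ for some $a\in\mathbb C$. By (S4), choose $x_{-j}$ with $\Psi(a,x_{-j})\prod_{l\ne j}\phi_l(x_l)\ne0$. The left side then has a pole at $x_j=a$, which is impossible. So $\phi_j$ has no zeros, and $\epsilon_j$ is Gaussian by Hadamard's theorem. ∎

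### Proof of Lemma S.3

The two measures in (S2) are the boundary values of one holomorphic function on a strip of height $t$. We compare these functions as $t$ varies.

**Step 1: boundary values.** Denote the two integrals in (S2) by $a_t(w)$ and $b_t(w)$. They are Fourier transforms of nonzero measures, so $c_t\ne0$. Moreover,

$$|a_t(w)|\le\min(1,|c_t|e^{-tw}),\qquad |b_t(w)|\le\min(1,|c_t|^{-1}e^{tw}).$$

Hence

$$F_t(z)=\frac1{2\pi}\int e^{-iwz}a_t(w)\,dw$$

is holomorphic on $0<\operatorname{Im}z<t$. It is not identically zero, by Fourier uniqueness.

The Poisson integral of the measure $\nu_t=e^{itg}\nu$ is

$$P_t(u+iy)=\frac1{2\pi}\int e^{-iwu-y|w|}a_t(w)\,dw.$$

For $0<y<t$, the two integrands agree on $w<0$, and so

$$\sup_u|F_t(u+iy)-P_t(u+iy)|\le\frac{|c_t|}{\pi}\int_0^\infty\sinh(wy)e^{-tw}\,dw=\frac{|c_t|\,y}{\pi(t^2-y^2)}. \tag{S7}$$

Let $f$ be the density of the absolutely continuous part of $\nu$. By Fatou's theorem and (S7), $F_t$ has nontangential limit $fe^{itg}$ almost everywhere on $\mathbb R$.

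On $-t<\operatorname{Im}z<0$, define

$$G_t(z)=\frac{F_t(z+it)}{c_t}=\frac1{2\pi}\int e^{-iwz}b_t(w)\,dw.$$

The same argument in the lower half-plane shows that $G_t$ has nontangential limit $fe^{ith}$ almost everywhere on $\mathbb R$.

**Step 2: dependence on $t$.** Let $s,t\in[t_0/2,t_0]$. The function $F_sF_t-F_{(s+t)/2}^2$ is holomorphic on $0<\operatorname{Im}z<t_0/2$ and has nontangential limit zero almost everywhere on $\mathbb R$. It vanishes by the Luzin–Privalov theorem. Thus, as meromorphic functions,

$$\frac{F_s'}{F_s}+\frac{F_t'}{F_t}=2\,\frac{F_{(s+t)/2}'}{F_{(s+t)/2}}.$$

The same holds for $G$. Let $\mathcal T$ be the set of $t\in[t_0/2,t_0]$ for which $t/t_0$ is a dyadic rational. Repeated bisection from the two endpoints gives

$$F_t'/F_t=\alpha_0+it\alpha_1,\qquad G_t'/G_t=\tilde\alpha_0+it\tilde\alpha_1\qquad(t\in\mathcal T). \tag{S8}$$

Here $\alpha_0,\alpha_1$ are meromorphic on $0<\operatorname{Im}z<t_0/2$, and $\tilde\alpha_0,\tilde\alpha_1$ are meromorphic on $-t_0/2<\operatorname{Im}z<0$. None of them depends on $t$.

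**Step 3: the coefficients are polynomials.** For $t\in\mathcal T$ and $t-t_0/2<\operatorname{Im}z<t_0/2$, the definition of $G_t$ gives

$$\alpha_0(z)+it\alpha_1(z)=\tilde\alpha_0(z-it)+it\tilde\alpha_1(z-it).$$

Put $t_1=3t_0/4$. Choose $z_1$ with $t_0/4<\operatorname{Im}z_1<t_0/2$ such that none of the four functions has a pole at its argument when $(z,t)=(z_1,t_1)$. Both sides are holomorphic in $(z,t)$ on a small complex bidisc around this point. Since $\mathcal T$ accumulates at $t_1$, the identity holds on the whole bidisc.

Substitute $\omega=z-it$. On an open set of pairs $(z,\omega)$,

$$\alpha_0(z)+(z-\omega)\alpha_1(z)=\tilde\alpha_0(\omega)+(z-\omega)\tilde\alpha_1(\omega).$$

The right side is affine in $z$. Differentiating twice in $z$ gives

$$\alpha_0''(z)+2\alpha_1'(z)+(z-\omega)\alpha_1''(z)=0.$$

Varying $\omega$ shows that $\alpha_1''=0$. Hence $\alpha_1'=\lambda$ and $\alpha_0''=-2\lambda$ for a constant $\lambda\in\mathbb C$. By analytic continuation, $\alpha_0$ and $\alpha_1$ are polynomials on their whole strip.

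**Step 4: conclusion.** Let $L_0,L_1$ be the polynomial primitives of $\alpha_0,\alpha_1$ that vanish at zero. By (S8), $F_t=C_t\exp(L_0+itL_1)$ with $C_t\ne0$ for $t\in\mathcal T$. By (S7), $P_t(u+iy)$ converges to this function locally uniformly in $u$ as $y\downarrow0$. It also converges weakly to $\nu_t$. Therefore

$$e^{itg(u)}\,\nu(du)=C_t\exp\{L_0(u)+itL_1(u)\}\,du\qquad(t\in\mathcal T). \tag{S9}$$

Taking total variation measures shows that $\nu$ has density $f=|C_t|\exp(\operatorname{Re}L_0-t\operatorname{Im}L_1)$. Comparing two values of $t$ shows that $\operatorname{Im}L_1$ is constant on $\mathbb R$, and hence zero. So $\lambda=L_1''$ is real.

Now $\log f$ is a real polynomial of degree at most three with third derivative $-2\lambda$. Since $f$ is integrable, $\lambda=0$ and $f$ is a nondegenerate normal density. In particular, $L_1$ is real and affine.

Dividing two instances of (S9) gives $e^{i(t-s)(g-L_1)}=C_t/C_s$ outside a single null set, for all $s,t\in\mathcal T$. If $\Delta$ is the difference between two values of $g-L_1$ outside this set, then $(t-s)\Delta\in2\pi\mathbb Z$ for arbitrarily small nonzero $t-s$. So $\Delta=0$, and $g$ is affine almost everywhere.

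Finally, reflecting $u\mapsto-u$ and exchanging $g$ and $h$ preserves the form of (S2), with $c_t^{-1}$ in place of $c_t$. Hence $h$ is affine almost everywhere as well. ∎

## S.4 Proofs of the theorems

The proofs of Theorems 1–3 apply to both models.

### Proof of Theorem 1

We begin with two identities. Put $v=D\delta$. If $\delta_J=0$, then (S1) gives

$$\phi(x+t\delta)=\phi(x)\exp(-tx^\top v-t^2\delta^\top D\delta/2).$$

Since $\phi$ is nonzero on a dense set, (S5) is then equivalent to

$$\Psi_g(x,t)\phi_y(t)=e^{-tx^\top v-t^2\delta^\top D\delta/2}\,\Psi_h(x,t)\tilde\phi_y(t)\quad\text{for all }x,t. \tag{S10}$$

Write $x=x_\perp+wv/\|v\|_2^2$ with $x_\perp$ orthogonal to $v$. Then $w=x^\top v$ and $x^\top M=x_\perp^\top Z+wR$. If (4) holds and $h=h_0(Z)+h_1(Z)\{R-\mu(Z)\}$, the normal characteristic function gives

$$\frac{\mathbb E(e^{iwR+itg}\mid Z)}{\mathbb E(e^{iwR+ith}\mid Z)}=\exp\Bigl\{it(g_0-h_0)-tw\tau^2(g_1-h_1)-\frac{t^2\tau^2}{2}(g_1^2-h_1^2)\Bigr\}. \tag{S11}$$

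*Necessity.* Let $\dot\beta+\delta\in\mathcal I$. Condition 1 is Lemma S.2, so (S10) holds. Choose $t_0>0$ such that $\phi_y$ has no zero in $[0,t_0]$, and put

$$c_t=e^{-t^2\delta^\top D\delta/2}\,\tilde\phi_y(t)/\phi_y(t).$$

For fixed $(w,t)$, Fourier uniqueness in $x_\perp$ turns (S10) into

$$\mathbb E(e^{iwR+itg}\mid Z)=c_te^{-tw}\,\mathbb E(e^{iwR+ith}\mid Z)\quad\text{almost surely}.$$

Use a regular conditional law of $R$ given $Z$. Outside one null set of values of $Z$, the identity holds for all rational $(w,t)$ in $\mathbb R\times(0,t_0]$. By continuity it holds for all such $(w,t)$.

Lemma S.3 now gives (4), together with the corresponding form of $h$. The functions $\mu,\tau,g_0,g_1,h_0,h_1$ are measurable because they are determined by conditional moments.

The right side of (S11) must equal $c_te^{-tw}$. Its dependence on $w$ gives $h_1=g_1-\tau^{-2}$. It follows that

$$c_t=\exp\{it(g_0-h_0)-t^2(2g_1-\tau^{-2})/2\}\qquad(0<t\le t_0).$$

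The left side does not depend on $Z$. So $2g_1-\tau^{-2}$ equals a constant $k$, which is condition 2. Likewise $g_0-h_0$ is constant, and it is zero because $g(M)$ and $h(M)$ are centered. Therefore

$$h=g-\frac{R-\mu(Z)}{\tau^2(Z)}, \tag{S12}$$

and (S11) yields

$$\Psi_g(x,t)=e^{-tx^\top v-kt^2/2}\,\Psi_h(x,t)\quad\text{for all }x\in\mathbb R^p,\ t\in\mathbb R. \tag{S13}$$

For each $t$, the function $\Psi_h(\cdot,t)$ is the Fourier transform of a nonzero measure, so it is not identically zero. Comparing (S10) with (S13) gives

$$\tilde\phi_y(t)=\phi_y(t)\exp\{(\delta^\top D\delta-k)t^2/2\}\quad\text{for all }t. \tag{S14}$$

Condition 3 follows from (3).

*Sufficiency.* Assume conditions 1–3, and define $h$ by (S12). By (5), $\tau^{-1}=2g_1\tau-k\tau$. Also $\mathbb E(g_1^2\tau^2)\le\mathbb Eg(M)^2$ and $\mathbb E\tau^2\le\mathbb ER^2$. Hence $\mathbb E(h-g)^2=\mathbb E\tau^{-2}<\infty$, and $h(M)$ is centered.

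By condition 3 and (3), formula (S14) defines a characteristic function. It is twice differentiable with derivative zero at the origin, so its law is centered with finite variance. Let $\tilde\epsilon_y$ have this law and be independent of $(U,\epsilon_x)$.

Keep the treatment equation, and put $\tilde\beta=\dot\beta+\delta$ and $\tilde g(M)=h(M)-\delta^\top M$. Then (S11) gives (S13), which with (S14) gives (S10), and hence (S5). This is a representation of the observed law. ∎

### Proof of Corollary 1

Here we regard $g$ as a function of $u$. Suppose $\dot\beta$ is not identified. Then there is a balanced shift $\Lambda a$ with $a\neq0$. For almost every value of $U$, the line $U+\mathbb Ra$ carries a nondegenerate normal conditional law, and $g$ is affine almost everywhere on it. This is impossible if $U$ is bounded or discrete, or if $g$ is strictly convex.

For the cubic function, it requires $\sum_l\gamma_la_l^2U_l=0$ almost surely, which contradicts $\mathrm{Cov}(U)=I_q$. Under A1, a nonzero vector in $\mathrm{col}(\Sigma^{-1}\Lambda)$ has at most $q-1$ zero entries. With (6) and condition 1, this proves (c).

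Now let $q=1$ and assume A1. Conditions 1 and 2 have a nonzero solution exactly when $J$ is empty, $U$ is Gaussian and $g(U)=\gamma U$. By (S1), $J$ is empty exactly when $\epsilon_x$ is Gaussian. For $\delta=aD^{-1}\Lambda$, condition 3 reads

$$a^2(1+\Lambda^\top D^{-1}\Lambda)-2\gamma a\le\sigma_0^2.$$

This has a solution $a\ne0$ exactly when $(\gamma,\sigma_0)\ne(0,0)$. ∎

### Proof of Theorem 2

The statement is invariant under a change of basis, so choose the columns $\delta_1,\dots,\delta_r$ of $N$ from $\mathcal E$. The line through $M$ parallel to $D\delta_j$ is indexed by $(Z^*,T_{-j})$, and $T_j$ is a position coordinate on it.

Condition on $Z^*=z$, outside a null set, and let $\nu_z$ be the conditional law of $T$. By Theorem 1, for each $j$ the law of $T_j$ given $T_{-j}$ is nondegenerate normal and $g$ is affine in $T_j$. Twice the slope minus the precision equals a constant $k_j$.

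Thus $\nu_z$ is equivalent to its translates along each axis, and hence to all its translates. It is therefore equivalent to its convolution with a standard normal law, and so to Lebesgue measure. Let $\ell$ be its log-density.

On almost every axis-parallel line, $\ell$ is almost everywhere quadratic and $g$ is almost everywhere affine. By Fubini's theorem, Lagrange interpolation in any one variable is valid for almost every choice of nodes and argument. Apply it successively in each variable, and fix nodes for which the resulting formula holds almost everywhere. This shows that $\ell$ agrees almost everywhere with a polynomial, and $g$ with a multiaffine polynomial, meaning one of degree at most one in each variable.

A nonconstant multiaffine polynomial takes both signs, since it is affine and nonconstant on some axis-parallel line. The precision

$$-\partial_j^2\ell=2\partial_jg-k_j$$

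is multiaffine and positive almost everywhere, so it is constant. Hence $g$ is affine, and $\ell$ is a diagonal quadratic form plus a multiaffine polynomial.

If that multiaffine polynomial had degree at least three, its leading homogeneous part would be positive on an open cone, and $e^\ell$ would not be integrable. So $\ell$ is quadratic, and integrability makes $\nu_z$ a nondegenerate normal law.

Every $\delta=Na$ satisfies condition 1 of Theorem 1. For $a\ne0$, (4) holds along $DNa$ with precision $a^\top A(Z^*)a$ and slope $\gamma(Z^*)^\top a$. Conditions 2 and 3 give the stated criterion.

Finally, choose finitely many points $(\gamma_l,A_l)$, $l=0,\dots,L$, in the support of $(\gamma(Z^*),A(Z^*))$ that span its affine hull, with $A_0$ positive definite. The criterion becomes

$$2(\gamma_l-\gamma_0)^\top a=a^\top(A_l-A_0)a\quad(1\le l\le L),\qquad a^\top(A_0+N^\top DN)a-2\gamma_0^\top a\le\sigma_0^2.$$

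These are the quadrics and the ellipsoid. ∎

### Proof of Corollary 2

Let $v=\Lambda a$ with $a\neq0$. Write $U=Z'+R'a$, where $R'=a^\top U/\|a\|_2^2$ is independent of $Z'$ and has precision $\|a\|_2^2$. By (4) and (5), $v$ is balanced exactly when $g(U)=g_0(Z')+g_1R'$ with a constant $g_1$.

In that case, $a^\top\gamma=\|a\|_2^2\,\mathbb E\{R'g(U)\}=g_1$. So $v$ is balanced exactly when $a\in W$, and then $k(v)=2\gamma^\top a-\|a\|_2^2$. Substituting into Theorem 1 gives the result. ∎

### Proof of Theorem 3

The set $\mathcal E$ does not depend on $\dot\beta$. Part 1 is a dimension count of the kind usual in sparse identification.

Suppose $\delta\in\mathcal N\setminus\{0\}$, and that the zero set $C$ of $\dot\beta+\delta$ satisfies $|C|\ge|\mathcal A^c|$. Put $C_0=C\setminus\mathcal A$ and $C_1=C\cap\mathcal A$. Let $\mathcal N_0$ be the subspace of vectors in $\mathcal N$ that vanish on $C_0$. It contains $\delta$, so its dimension $r_0$ is at least one.

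We claim that $|\mathcal A^c\setminus C_0|\ge r_0+1$. Otherwise, imposing at most $r_0-1$ further zeros would give a nonzero vector of $\mathcal N_0$ with at most one nonzero entry outside $\mathcal A$, contrary to S.

It follows that $|C_1|\ge r_0+1$. But $\dot\beta_{C_1}=-\delta_{C_1}$ lies in the projection of $\mathcal N_0$ on the coordinates $C_1$, which has dimension at most $r_0$. This confines $\dot\beta_{\mathcal A}$ to a proper subspace that depends only on $C$. There are finitely many sets $C$, which proves part 1.

For part 2, note that $\mathcal N$ contains no coordinate vector $e_l$. Otherwise, since $D$ is diagonal, Theorem 2 would make $M_l$ nondegenerate normal given $M_{-l}$, whereas $M_l$ is a function of $M_{-l}$.

If S fails, take a nonzero $\delta\in\mathcal N$ with at most one nonzero entry outside $\mathcal A$. It must have $\delta_j\ne0$ for some $j\in\mathcal A$. The vector $\dot\beta-(\dot\beta_j/\delta_j)\delta$ differs from $\dot\beta$ and has at most $|\mathcal A|$ nonzero entries. It belongs to $\mathcal I$ when $\dot\beta_j$ is small enough. ∎

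### Proof of Theorem 4

Lemmas S.1 and S.2 and the proofs of Theorems 1–3 cover model N, so only the last assertion remains. Suppose $v$ is a balanced shift, and choose $j$ with $v_j\ne0$. For almost every value of $Z$, the curve $m(\mathbb R)$ contains Lebesgue almost every point of the line $Z+\mathbb Rv$.

Two distinct lines of this kind would give two distinct points of the curve with the same $j$th coordinate. This contradicts the strict monotonicity of $m_j$. So $M$ is concentrated on one line, contrary to the hypothesis. Hence there is no balanced shift, and $\mathcal I=\{\dot\beta\}$. ∎

### Proof of Theorem 5

The first line of (8) follows from $\mathbb E\{g(U)\mid X\}=(\mathcal Hg)(V)$. For the second, put $Q^*=\mathcal H^{-1}Q$, so that $g(u)=c+a^\top u+Q^*(u)$. Gaussian integration by parts gives

$$\mathrm{Cov}\{\eta,Q^*(u+\eta)\}=\Omega\,\mathbb E\nabla Q^*(u+\eta)=\Omega\nabla Q(u).$$

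Also $\mathrm{Var}\{Q^*(u+\eta)\}=K(u)$. This proves (8), with $c'=a^\top\Omega a+\mathrm{Var}(\epsilon_y)$.

Consider Algorithm 1 with $\Lambda$ and population moments as inputs. The regressors in Step 2 are linearly independent polynomials in $X$, because the linear map $X\mapsto V$ is onto. Their Gram matrix is therefore nonsingular.

For Step 3, note that $\Omega=(I_q+\Lambda^\top D^{-1}\Lambda)^{-1}$ is nonsingular. The Gram matrix is thus singular only if $b^\top\nabla Q$ is constant for some $b\ne0$. Since $\mathcal H^{-1}$ commutes with differentiation, $b^\top\nabla g$ would then be constant, which is excluded. By (8), the population algorithm returns $\dot\beta$.

The output of Algorithm 1 is unchanged when $\widehat\Lambda$ is multiplied on the right by an orthogonal matrix, because the space of homogeneous polynomials of each degree is invariant under rotations. We may therefore assume $\widehat\Lambda-\Lambda=O_p(n^{-1/2})$.

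The output is a rational function of $\widehat\Lambda$, $\widehat\Sigma$ and finitely many sample means of monomials in $(X,Y)$ of degree at most two in $Y$. These monomials have finite variance, so their means have error $O_p(n^{-1/2})$. The denominators are nonzero at the population values, so the function is Lipschitz near them. Hence $\|\widehat\beta-\dot\beta\|_1=O_p(n^{-1/2})$. ∎
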